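\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{Exact robustness and comparison of priors\\ in Wiener disorder detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Bayesian detection of a drift of random magnitude in a Brownian motion. For the optimal strategy of a general model, we bound the extra risk incurred when the true disorder intensity and magnitude are larger than assumed, and we find the best constant in this bound. The constant vanishes in the classical case, so Shiryaev's strategy is exactly minimax. This removes the error term from a theorem of Ekstr\"om and Vaicenavicius. We also give necessary and sufficient conditions for the minimal risk to be monotone in the intensity and in the magnitude. Unrestricted monotonicity in the intensity, which had been conjectured, fails. For a known magnitude, the risk is instead monotone in the dispersive order of the disorder time.
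\end{abstract}

\section{Introduction}

In Shiryaev's disorder problem \cite[Chapter 4]{S78}, the observed process is
\[Y_t=b(t-\Theta)^++\sigma W_t,\]
where the exponential time $\Theta$ is independent of the Brownian motion $W$. An alarm time $\tau$ is chosen to minimise
\[\P(\tau<\Theta)+c\,\E[(\tau-\Theta)^+].\]
The solution depends on $b$ and on the intensity of $\Theta$, and in practice neither is known precisely.

Ekstr\"om and Vaicenavicius \cite{EV} allowed the magnitude to have a distribution $\mu$. Suppose that $\mu$ is carried by $[l,\infty)$ with $l>0$ and that the true intensity is a constant $\lambda$, while the tester uses Shiryaev's strategy for magnitude $l$ and intensity $\lambda_l\le\lambda$. By \cite[Theorem 3.3]{EV}, the resulting risk satisfies
\begin{equation}\label{E:old}
V^\mu_{\delta_l}\le V^{\delta_l}+c\,\frac{\lambda-\lambda_l}{\lambda\lambda_l}\,\P(\Theta>0).
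\end{equation}
Here, as in their proof, $V^{\delta_l}\le1$ is the minimal risk in the tester's model. The error term is unbounded as $\lambda_l\to0$.

Our main result concerns {\bf robustness}. We show that the error term in \eqref{E:old} can be deleted, even if the true intensity and drift depend on time and on past observations. The tester's model may also have any finitely supported magnitude prior and time-dependent coefficients. Theorem~\ref{T:rob} then bounds the excess risk with a best possible constant $\kappa$, and Theorem~\ref{T:kappa} gives conditions for $\kappa=0$. In that case the tester's strategy is minimax.

We also settle two {\bf monotonicity} questions from \cite[Remark 3.1]{EV}. Monotonicity in the intensity does extend to random magnitudes. It does not extend to arbitrary pairs of time-dependent intensities, contrary to the expectation expressed there, and Theorem~\ref{T:int} gives the exact condition. For a known magnitude, Theorem~\ref{T:disp} compares disorder times in the dispersive order, with no condition on their intensities. Finally, Theorem~\ref{T:mag} identifies all changes of the possible magnitudes that lower the risk whatever their prior weights. In \cite{EV}, a prior is compared only with its rescalings and with point masses.

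Besides \cite{EV}, the closest results are in discrete time. Unnikrishnan, Veeravalli and Meyn \cite[Theorem III.4]{UVM} show that Shiryaev's strategy is minimax over stochastically bounded post-change laws, with the geometric prior held fixed. Krishnamurthy \cite[Theorem 11]{K} orders the optimal costs for geometric and certain phase-type priors under total positivity assumptions. Dependence on the delay penalty is studied in \cite{Li}. Disorder times that react to the observations appear in the game-theoretic treatment of CUSUM \cite{R,B}. We borrow the pathwise comparison of drifts from \cite{EV,UVM}, and the idea of bounding the delay by that of a restarted strategy goes back at least to Lorden \cite{Lo}.

\section{General model formulation}

Let $W$ be a Brownian motion in $\R^d$; the setting of \cite{EV} is $d=1$. We observe
\[Y_t=B(t-\Theta)^++\int_0^t\sigma(u)\ud W_u,\qquad B=b_J,\]
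where $b_1,\dots,b_n\in\R^d$, and the pair $(\Theta,J)\in[0,\infty)\times\{1,\dots,n\}$ is independent of $W$. The scalar volatility $\sigma$ and the cost rate $c$ are deterministic, continuous and strictly positive. A strategy is a stopping time on the path space, and we write $\tau(Y)$ when the path needs to be shown. Put
\[\ell(t,\theta)=\Ind_{\{t<\theta\}}+\int_\theta^{t\vee\theta}c(u)\ud u,\qquad R(\tau)=\E[\ell(\tau,\Theta)],\qquad V=\inf_\tau R(\tau)\in[0,1].\]
By conditioning, independent randomisation cannot lower $V$. We write $\|x\|=\sum_ix_i$ for $x\in[0,\infty)^n$, and $\Delta^n$ for the set of probability vectors.

The following lemma holds for any random vector $B$.

\begin{lemma}[Approximation]\label{L:app}
Let $V^T$ be the value when $\Theta$ is replaced by $\Theta\wedge T$. Strategies bounded by $T$ suffice for $V^T$, and
\[V^T\le V\le V^T+\P(\Theta>T).\]
Moreover, if $(\Theta_k,B_k)\to(\Theta,B)$ almost surely, then the corresponding values satisfy $V_k\to V$.
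\end{lemma}

\begin{proof}
Truncation does not alter $Y$ on $[0,T]$. We have $\ell(t\wedge T,\theta\wedge T)\le\ell(t,\theta)$ for all $t$, and $\ell(t,\theta)\le\ell(t,\theta\wedge T)+\Ind_{\{\theta>T\}}$ for $t\le T$. This gives the first assertions.

Given the disorder times and magnitudes, the laws of the observations on $[0,T]$ converge in total variation, by Girsanov's theorem and Pinsker's inequality. If $t,\theta,\theta'\le T$ and $|\theta-\theta'|\le\eps$, then $\ell(t+\eps,\theta')\le\ell(t,\theta)+2\eps\max_{[0,T+\eps]}c$. These losses are bounded. Transferring a strategy $\tau\le T$ from either problem to the other as $\tau+\eps$ therefore gives
\[\limsup_k|V_k^T-V^T|\le2\eps\max_{[0,T+\eps]}c.\]
Let $\eps\to0$ and then $T\to\infty$.
\end{proof}

\subsection{Filtering equations}

We use the usual change to the law $\Q$ of $\int_0^\cdot\sigma\ud W$, under which no disorder occurs. Define $S(t)=\P(\Theta>t)$ and
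\[L^i_{s,t}=\exp\Big(\int_s^t\frac{\langle b_i,\mathrm dY_u\rangle}{\sigma(u)^2}-\int_s^t\frac{|b_i|^2}{2\sigma(u)^2}\ud u\Big),\qquad
\Psi^i_t=\int_{[0,t]}L^i_{\theta,t}\,\P(\Theta\in\mathrm d\theta,J=i).\]
Given $\Theta=\theta$, the event $\{\tau<\theta\}$ has the same probability as under $\Q$. Also, Girsanov's theorem gives $\P(\Theta\le t<\tau)=\E^\Q[\|\Psi_t\|\Ind_{\{t<\tau\}}]$. Hence
\begin{equation}\label{E:risk}
R(\tau)=\E^\Q\Big[S(\tau)+\int_0^\tau c(t)\|\Psi_t\|\ud t\Big].
\end{equation}

\subsection{Markovian embedding}

An \emph{intensity} is a locally bounded Borel function $\lambda\ge0$ such that $\Lambda(t):=\int_0^t\lambda(u)\ud u\to\infty$. Fix $p\in\Delta^n$. In the problem started from $(t,\pi)$, where $\|\pi\|<1$, observation begins at time $t$ and
\begin{equation}\label{E:prior}
\P(\Theta=t,J=i)=\pi_i,\qquad \P(\Theta>u,J=i)=(1-\|\pi\|)p_ie^{\Lambda(t)-\Lambda(u)},\quad u\ge t.
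\end{equation}
Its value is denoted by $V(t,\pi)$. As in \cite{EV}, the magnitude prior is a pair $\mu=(\mu^0,\mu^1)$, with weights proportional to $\pi$ for an initial disorder and weights $p$ for a later one.

With $\phi=\pi/(1-\|\pi\|)$, the posterior odds $\Phi=\Psi/S$ are
\begin{equation}\label{E:Phi}
\Phi^{t,\phi,i}_u=\phi_ie^{\Lambda(u)-\Lambda(t)}L^i_{t,u}+p_i\int_t^ue^{\Lambda(u)-\Lambda(\theta)}L^i_{\theta,u}\lambda(\theta)\ud\theta .
\end{equation}
They solve a linear stochastic differential equation. By \eqref{E:risk}, $V(t,\pi)=(1-\|\pi\|)(1-g(t,\phi))$, where
\[g(t,\phi)=\sup_{\tau\ge t}\E^\Q\Big[\int_t^\tau e^{\Lambda(t)-\Lambda(u)}\big(\lambda(u)-c(u)\|\Phi_u^{t,\phi}\|\big)\ud u\Big]\ge0 .\]
An optimal strategy is
\begin{equation}\label{E:opt}
\tau^*=\inf\{u\ge t:g(u,\Phi^{t,\phi}_u)=0\}.
\end{equation}
Indeed, with a finite horizon $T$ it is standard that the value $g_T$ is continuous and that the entry time into $\{g_T=0\}$ is optimal \cite[Section 3.1]{Kr}. Since $0\le g-g_T\le e^{\Lambda(t)-\Lambda(T)}$, the functions $g_T$ increase to $g$ uniformly for bounded $t$. Thus $g$ is continuous and the entry times increase to $\tau^*$. The integral in the definition of $g$ is at most $1$, so Fatou's lemma gives the optimality of $\tau^*$.

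Let $\tau_t$ denote the strategy \eqref{E:opt} for the starting point $(t,0)$. It depends only on the increments of $Y$ after $t$.

\begin{lemma}[Restarting]\label{L:restart}
If $g(u,\phi)=0$ and $\phi'\ge\phi$ coordinatewise, then $g(u,\phi')=0$. The strategy $\tau^*$ for any starting point $(s,\pi)$ satisfies $\tau^*\le\tau_t$, simultaneously for all $t\ge s$.
\end{lemma}

\begin{proof}
By \eqref{E:Phi}, $\Phi^{u,\phi}$ increases with $\phi$, so the nonnegative function $g(u,\cdot)$ decreases. The same formula gives $\Phi^{s,\phi}_u\ge\Phi^{t,0}_u$ for $s\le t\le u$.
\end{proof}

For $n=d=1$ and constant coefficients, $\tau^*$ is Shiryaev's threshold strategy.

\section{Value dependencies and robustness}

\subsection{Monotonicity in the magnitude and in the dispersion}

We first vary the possible magnitudes, and write $V_b$ for the value corresponding to $b=(b_1,\dots,b_n)$.

\begin{theorem}[Monotonicity in the magnitude]\label{T:mag}
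For two families $b$ and $b'$, the following are equivalent.
\begin{enumerate}
\item $|\sum_iq_ib_i|\le|\sum_iq_ib_i'|$ for all $q\in\Delta^n$.
\item $V_{b'}\le V_b$ for every law of $(\Theta,J)$ and all $c(\cdot)$, $\sigma(\cdot)$.
\item $V_{b'}(0,0)\le V_b(0,0)$ for $\lambda=c=1$, every $p\in\Delta^n$ and every constant $\sigma$.
\end{enumerate}
\end{theorem}

Condition 1 says that the matrix $G_{ij}=\langle b_i',b_j'\rangle-\langle b_i,b_j\rangle$ is copositive, that is, $x^\top Gx\ge0$ for $x\ge0$. The proof uses a Gaussian comparison of Slepian's type. For Gaussian vectors, the pairing of copositive matrices with completely positive Hessians appears in \cite{AS}. What we need is that optimal stopping preserves such Hessians.

\begin{proof}
$1\Rightarrow2$. By Lemma~\ref{L:app}, we may assume that $\Theta$ takes finitely many values. Rounding a bounded strategy up to a fine grid costs arbitrarily little. It thus suffices to compare the problems in which $\Theta$ and $\tau$ take values in one grid $0=t_0<\dots<t_N$. Let $m^i_k=\P(\Theta=t_k,J=i)$, $c_k=\int_{t_k}^{t_{k+1}}c$ and $L_{s,t}=\operatorname{diag}(L^i_{s,t})$. By \eqref{E:risk}, the value is $u_0(m_0)$, where $u_N=0$ and
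\begin{equation}\label{E:rec}
u_k(\psi)=\rho_k\Big(c_k\|\psi\|+\E^\Q\big[u_{k+1}(L_{t_k,t_{k+1}}\psi+m_{k+1})\big]\Big),\qquad\rho_k(x)=S(t_k)\wedge x.
\end{equation}
Replace $\rho_k(x)$ by $-\eps\log(e^{-S(t_k)/\eps}+e^{-x/\eps})$, which is smooth, increasing, concave and $1$-Lipschitz. This changes $u_0$ by at most $N\eps\log2$, so it is enough to compare the smoothed recursions.

Let $\mathcal C$ consist of the $C^2$ functions $u$ on $[0,\infty)^n$ with bounded first and second derivatives such that $\nabla u\ge0$ and $-\nabla^2u$ lies everywhere in the closed convex cone generated by $\{xx^\top:x\ge0\}$. The class $\mathcal C$ is stable under adding $c_k\|\psi\|$. It is stable under $u\mapsto\E^\Q[u(L_{s,t}\,\cdot+m)]$, since the new Hessian is $\E^\Q[L_{s,t}\nabla^2u\,L_{s,t}]$. It is also stable under composition with $\rho_k$, since
\[-\nabla^2(\rho_k\circ u)=-\rho_k''(u)\,\nabla u\nabla u^\top+\rho_k'(u)(-\nabla^2u).\]
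Hence every $u_k$ belongs to $\mathcal C$.

Let $w(t,\psi)=\E^\Q[u_{k+1}(L_{t,t_{k+1}}\psi+m_{k+1})]$. Then $w(t,\cdot)\in\mathcal C$ and
\[\partial_tw+\frac1{2\sigma^2}\sum_{i,j}\langle b_i,b_j\rangle\psi_i\psi_j\,\partial_{ij}w=0.\]
Use primes for objects built from $b'$, and put $\xi_t=L'_{t_k,t}\psi$. By It\^o's formula, $w(t,\xi_t)$ has drift $(2\sigma^2)^{-1}\sum_{i,j}G_{ij}\xi^i_t\xi^j_t\,\partial_{ij}w$, which is nonpositive by copositivity. Its local martingale part is a martingale because $\nabla w$ is bounded. So replacing $L$ by $L'$ lowers the expectation in \eqref{E:rec}. Backward induction gives $u_k'\le u_k$ for all $k$.

\smallskip
$2\Rightarrow3$ is immediate.

\smallskip
$3\Rightarrow1$. Let $\sigma=1/\eps$, $F(t)=1-e^{-t}$, $t_0=\log2$ and $\bar b=\sum_ip_ib_i$. It suffices to show that
\begin{equation}\label{E:exp}
V_b(0,0)=\log2-\frac{\eps^2}2|\bar b|^2\int_0^{t_0}F(t)^2\ud t+o(\eps^2).
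\end{equation}
Under $\Q$, the process $\tilde W=\eps Y$ is a Brownian motion, and $\mathrm d\Psi^i_t=p_ie^{-t}\ud t+\eps\Psi^i_t\langle b_i,\mathrm d\tilde W_t\rangle$. Therefore
\[R(\tau)=1+\E^\Q\int_0^\tau(\gamma(t)+\eps M_t)\ud t,\qquad\gamma(t)=1-2e^{-t},\quad M_t=\sum_i\int_0^t\Psi^i_u\langle b_i,\mathrm d\tilde W_u\rangle .\]
Here $\gamma(t_0)=0$, $\gamma'(t_0)=1$ and $R(t_0)=\log2$. Lognormal moments and the Burkholder--Davis--Gundy inequality give $\E^\Q M_t^4\le Ct^2e^{C\eps^2t}$. As $\eps\to0$, we have $M_t\to M^0_t:=\int_0^tF(u)\langle\bar b,\mathrm d\tilde W_u\rangle$ in $L^2$, uniformly on $[0,1]$.

For every $\tau$,
\[R(t_0)-R(\tau)\le\int_0^{t_0}\E^\Q(\gamma(t)+\eps M_t)^+\ud t+\int_{t_0}^\infty\E^\Q(\gamma(t)+\eps M_t)^-\ud t .\]
Since $\gamma(t)+\eps M_t=\|\Psi_t\|-e^{-t}$, the last integrand is at most $e^{-t}\Q(\eps|M_t|>\gamma(1))$ for $t\ge1$. These times contribute $O(\eps^4)$. On $[0,1]$, substitute $t=t_0+\eps x$. As $\gamma'\ge1/2$ there, the integrands divided by $\eps$ are at most $\E^\Q(|M_t|-|x|/2)^+\le C(1+|x|)^{-3}$. By dominated convergence, the right-hand side divided by $\eps^2$ tends to
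\[\int_{-\infty}^0\E^\Q(x+M^0_{t_0})^+\ud x+\int_0^\infty\E^\Q(x+M^0_{t_0})^-\ud x=\tfrac12\E^\Q(M^0_{t_0})^2 .\]

Conversely, fix $s<t_0$ and a bounded functional $\chi$ of $(\tilde W_u)_{u\le s}$. For small $\eps$, the time $\tau=t_0-\eps\chi$ is a strategy, and the martingale property of $M$ gives
\[R(t_0)-R(\tau)=\eps^2\,\E^\Q[\chi M_s-\chi^2/2]+O(\eps^3).\]
Let $\eps\to0$, then $\chi\to M^0_s$ in $L^2$, and then $s\uparrow t_0$. This proves \eqref{E:exp}.
\end{proof}

\begin{corollary}[Scalar magnitudes]\label{C:scalar}
Let $d=1$. The conditions of Theorem~\ref{T:mag} hold if and only if either $b=kb'$ with $|k|\le1$, or no two $b_i'$ have opposite signs and $|b_i|\le|b_i'|$ for all $i$. In particular, replacing $B$ by any $B'\ge|B|$ does not increase the value.
\end{corollary}

\begin{proof}
If no two $b_i'$ have opposite signs, then condition 1 reduces to the vertices of $\Delta^n$ by the triangle inequality. Otherwise the hyperplane $\{q:\sum q_ib_i'=0\}$ meets the open positive orthant. Condition 1 then forces $\sum q_ib_i$ to vanish on this hyperplane, so $b=kb'$, and necessarily $|k|\le1$. The converse is clear. For the last claim, let $J$ label the values of $(B,B')$. If there are infinitely many, first round both variables towards zero on a finite symmetric grid and use Lemma~\ref{L:app}.
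\end{proof}

Next we vary the law of the disorder time. Recall that $\Theta$ is smaller than $\Theta'$ in the \emph{dispersive order} if the difference $F_{\Theta'}^{-1}-F_\Theta^{-1}$ of the quantile functions is nondecreasing \cite[Section 3.B]{SS}.

\begin{theorem}[Monotonicity in the dispersion]\label{T:disp}
Let the magnitude be a constant $b\ne0$, and let $c$ and $\sigma$ be constant. If $\Theta$ is smaller than $\Theta'$ in the dispersive order, then the corresponding values satisfy $V\le V'$. In particular, for every law of $\Theta$, the value for the disorder time $k\Theta$ is nondecreasing in $k>0$.
\end{theorem}

\begin{proof}
Approximate $\Theta$ by the uniform law on the points $t_k=F_\Theta^{-1}(\frac k{N+1})+\frac k{N^2}$, $1\le k\le N$, and $\Theta'$ likewise. By Lemma~\ref{L:app} and the quantile coupling, it suffices to treat these laws. Their gaps $\delta_k=t_{k+1}-t_k$ satisfy $0<\delta_k\le\delta_k'$.

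Write $L_t=L_{0,t}$. For a constant $\alpha>0$ and a concave function $h:(0,\infty)\to[0,\alpha]$, set
\[P^\alpha_\delta h(\psi)=\inf_{\tau\le\delta}\E^\Q\Big[c\int_0^\tau\psi L_t\ud t+\alpha\Ind_{\{\tau<\delta\}}+h(\psi L_\delta)\Ind_{\{\tau=\delta\}}\Big].\]
This is again concave with values in $[0,\alpha]$. The operators $P^\alpha_\delta$ preserve order, and they form a semigroup in $\delta$ by dynamic programming. By \eqref{E:risk}, $V=u_1(1/N)$, where
\begin{equation}\label{E:rec2}
u_N=0,\qquad u_k=P^{1-k/N}_{\delta_k}\big[u_{k+1}(\cdot+1/N)\big].
\end{equation}

Let $\eta(\psi)=2c\sigma^2|b|^{-2}\psi\log\psi$, so that $\eta(\psi L_t)-c\int_0^t\psi L_u\ud u$ is a $\Q$-martingale. Let $\mathcal K$ be the class of bounded nonnegative concave functions $h$ for which $h+\eta$ is convex. It contains $0$. It is stable under $h\mapsto h(\cdot+m)$ for $m>0$, because $\eta-\eta(\cdot+m)$ is convex.

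Take $h\in\mathcal K$ with $h\le\alpha$. By optional sampling and Jensen's inequality,
\[P^\alpha_th(\psi)\ge\inf_{\tau\le t}\E^\Q[(h+\eta)(\psi L_\tau)]-\eta(\psi)\ge h(\psi).\]
Thus $P^\alpha_{\delta+t}h=P^\alpha_\delta P^\alpha_th\ge P^\alpha_\delta h$, so $P^\alpha_\delta h$ is nondecreasing in $\delta$.

Moreover, $w=P^\alpha_\delta h$ satisfies $w\le P^\alpha_tw$. Choosing $\tau=t$ gives $(w+\eta)(\psi)\le\E^\Q[(w+\eta)(\psi L_t)]$ for all $t$ and $\psi$. Hence $(w+\eta)(\psi L_t)$ is a continuous submartingale. Stopping it when $\psi L$ leaves a compact interval shows that $w+\eta$ lies below its chords. So $w\in\mathcal K$.

It follows that every $u_k$ belongs to $\mathcal K$, and that replacing $\delta_k$ by $\delta_k'$ increases the right-hand side of \eqref{E:rec2}. Backward induction gives $u_k\le u_k'$.
\end{proof}

The function $\eta$ is tied to a single value of $|b|$, and we make no claim about the dispersive order for random magnitudes.

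\subsection{Robustness}

The tester adopts the model \eqref{E:prior} and uses the strategy $\tau^*$. From now on, the tester's intensity $\lambda$ is continuous and strictly positive. We describe the true model for the starting point $(0,\pi)$; other starting times are treated in the same way.

Let $W$ be a Brownian motion in a filtration $(\mathcal G_t)$, and let $(\Theta,J)$ have the law \eqref{E:prior} and be independent of $\mathcal G_\infty$. A \emph{perturbation} $(\zeta,Z)$ consists of
\begin{itemize}
\item a $(\mathcal G_t)$-stopping time $\zeta$ with values in $[0,\infty]$;
\item a process $Z$ with locally bounded paths, progressively measurable for $(\mathcal G_t)$ enlarged by $(\Theta,J)$, such that $\langle Z_t,b_i\rangle\ge0$ for all $t$ and $i$.
\end{itemize}
The true disorder time, observation and risk are
\[\Theta'=\Theta\wedge\zeta,\qquad\mathrm dY'_t=(b_J+Z_t)\Ind_{\{t\ge\Theta'\}}\ud t+\sigma(t)\ud W_t,\qquad R_{\zeta,Z}(\tau)=\E[\ell(\tau(Y'),\Theta')].\]
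Every true intensity $\lambda'\ge\lambda$ is obtained by letting $\zeta$ be the time at which $\int_0^t(\lambda'-\lambda)$ reaches an independent standard exponential variable. The intensity $\lambda'$ may depend on past observations, since these equal the noise until $\Theta'$. For positive scalar magnitudes, the condition on $Z$ is simply $Z\ge0$.

Define
\[v(t)=V(t,0),\qquad\kappa=\sup_{0\le s<t}\frac{(v(s)-v(t))^+}{\Lambda(t)-\Lambda(s)}\in[0,\infty].\]
Thus $\kappa=0$ if and only if $v$ is nondecreasing. For constant $\lambda$, $c$ and $\sigma$, the function $v$ is constant, so $\kappa=0$ whatever the magnitude prior.

\begin{theorem}[Robustness with respect to magnitude and intensity]\label{T:rob}\leavevmode
\begin{enumerate}
\item If $\kappa<\infty$, then for every starting point $(t,\pi)$ and every perturbation,
\begin{equation}\label{E:rob}
R_{\zeta,Z}(\tau^*)\le V(t,\pi)+\kappa\,\P(\zeta<\Theta).
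\end{equation}
\item No constant in $[0,\kappa)$ has this property, even if $Z=0$ and the true intensity is $\lambda$ plus a constant.
\item If $\kappa=0$, then $\tau^*$ is minimax and the tester's model is least favourable:
\[\sup_{\zeta,Z}R_{\zeta,Z}(\tau^*)=\inf_\tau\sup_{\zeta,Z}R_{\zeta,Z}(\tau)=V(t,\pi).\]
\end{enumerate}
\end{theorem}

The proof rests on a second description of $\kappa$. Let
\[a(t)=\sum_ip_i\,\E^\Q\Big[\int_t^{\tau_t}c(u)L^i_{t,u}\ud u\Big]\]
be the expected delay cost of $\tau_t$ when a disorder with $J\sim p$ occurs at time $t$.

\begin{lemma}\label{L:kappa}
We have $\kappa=\sup_{t\ge0}(a(t)-v(t))^+$.
\end{lemma}

\begin{proof}
Fix $s<t$, and put $\Delta=\Lambda(t)-\Lambda(s)$ and $q=1-e^{-\Delta}$. In the problem started from $(s,0)$, let $r_s(\theta)$ be the expected loss of $\tau_s$ given $\Theta=\theta$. Dropping the false alarm term and using Fatou's lemma,
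\begin{equation}\label{E:Fatou}
\liminf_{\theta\downarrow s}r_s(\theta)\ge\liminf_{\theta\downarrow s}\sum_ip_i\,\E^\Q\int_\theta^\infty c(u)L^i_{\theta,u}\Ind_{\{u<\tau_s\}}\ud u\ge a(s).
\end{equation}
Given $\Theta>t$, the observations on $[s,t]$ are independent noise, and stopping by time $t$ costs $1\ge v(t)$. So the conditional expected loss of $\tau_s$ is at least $v(t)$. Writing $\bar r=\E[r_s(\Theta)\mid\Theta\le t]$, we get $v(s)\ge q\bar r+(1-q)v(t)$, that is,
\[\bar r\le v(s)+\frac{v(s)-v(t)}{e^\Delta-1}\le v(s)+\kappa .\]
Letting $t\downarrow s$ and using \eqref{E:Fatou} gives $a(s)-v(s)\le\kappa$.

Conversely, let $K=\sup(a-v)^+$. Using $\tau_t$ in the problem started from $(s,0)$ gives
\[v(s)\le(1-q)v(t)+q\Big(a(t)+\int_s^tc\Big)\le v(t)+\Delta\Big(K+\int_s^tc\Big).\]
Sum this inequality over a partition of $[s,t]$ and let the mesh tend to zero. The result is $v(s)-v(t)\le K\Delta$, so $\kappa\le K$.
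\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:rob}]
1. We take the starting time to be $0$. The presence of $Z$ multiplies each $L^i_{\theta,u}$ by a factor that is at least $1$ and equals $1$ for $u\le\Theta'$. By \eqref{E:Phi} and Lemma~\ref{L:restart}, it leaves the false alarm event unchanged and does not increase the delay. We may therefore assume that $Z=0$.

Let $Y$ be the unperturbed observation driven by the same $W$, and let $Y^\infty=\int_0^\cdot\sigma\ud W$. We compare the losses
\[\ell_0=\ell(\tau^*(Y),\Theta),\qquad\ell_1=\ell(\tau^*(Y'),\Theta').\]
On $\{\zeta\ge\Theta\}$ they coincide. On $\{\zeta<\Theta\}$ the three paths agree up to time $\zeta$. If in addition $\tau^*(Y^\infty)\le\zeta$, then $\ell_0=1\ge\ell_1$.

It remains to consider the event $A=\{\zeta<\Theta,\ \zeta<\tau^*(Y^\infty)\}$. Condition on $\mathcal G_\zeta$ and on $A$. Then $(\Theta,J)$ has the law \eqref{E:prior} for the starting point $(\zeta,0)$. By the strong Markov property, $W_{\zeta+\cdot}-W_\zeta$ is a Brownian motion independent of this pair. With the past held fixed, $\tau^*(Y)$ is a strategy for the problem started from $(\zeta,0)$. Hence the conditional mean of $\ell_0$ is at least $v(\zeta)$.

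On the other hand, there is no false alarm in the true model on $A$, and Lemma~\ref{L:restart} gives
\[\ell_1\le\int_\zeta^{\tau_\zeta(Y')}c(u)\ud u .\]
The conditional mean of the right-hand side is $a(\zeta)$, which is at most $v(\zeta)+\kappa$ by Lemma~\ref{L:kappa}. Altogether, $\E\ell_1\le\E\ell_0+\kappa\P(A)$, which proves \eqref{E:rob}.

\smallskip
2. Start from $(s,0)$, take $Z=0$, and let $\zeta-s$ be an independent exponential variable of rate $k$. As $k\to\infty$, $\Theta'\to s$ in probability, so \eqref{E:Fatou} gives $\liminf_kR_{\zeta,0}(\tau_s)\ge a(s)$. Any valid nonnegative constant is therefore at least $a(s)-v(s)$ for every $s$. Now apply Lemma~\ref{L:kappa}.

\smallskip
3. By part 1, $\sup_{\zeta,Z}R_{\zeta,Z}(\tau^*)\le V(t,\pi)$. The perturbation $\zeta=\infty$, $Z=0$ gives every strategy a risk of at least $V(t,\pi)$.
\end{proof}

The condition $\kappa=0$ can often be read off from the coefficients.

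\begin{theorem}[Vanishing of the error term]\label{T:kappa}
Let the magnitude prior be arbitrary.
\begin{enumerate}
\item If $\lambda/c$ is nonincreasing and $c\sigma^2$ is nondecreasing, then $\kappa=0$.
\item Let $\sigma$ be constant. If $\lambda(s)<\lambda(t)$ for some $s<t$, then $v(s)>v(t)$ for all large constant $c$. Thus $\kappa=0$ for every constant $c$ if and only if $\lambda$ is nonincreasing.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The assumptions imply that $\int_0^\infty c=\infty$. Take $\int_0^tc$ as the new time and $\int c\ud Y$ as the new observation. The cost rate becomes $1$, the intensity $\lambda/c$ and the squared volatility $c\sigma^2$. So we may assume that $c=1$, that $\lambda$ is nonincreasing and that $\sigma$ is nondecreasing.

If the coefficients are frozen after time $T$, the resulting functions $v$ converge pointwise to the original one as $T\to\infty$, by Lemma~\ref{L:app}. So we may also assume that the coefficients are constant on $[T,\infty)$. Lemma~\ref{L:kappa}, applied on $[T,\infty)$, then gives $a\le v\le1$ there. For $s<T$ we have $\tau_s\le\tau_T$, so $a(s)\le T+a(T)$. Hence $\kappa<\infty$.

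Let $s<t$ and $h=t-s$. After a time shift, $v(s)$ is the value at $(t,0)$ for the intensity $\lambda(\cdot-h)\ge\lambda$ and the volatility $\sigma(\cdot-h)\le\sigma$. In that problem, add independent noise to raise the volatility to $\sigma$, as in \cite[Theorem 3.1]{EV}, and then use $\tau_t$. Apply \eqref{E:rob} with an independent $\zeta$ of hazard rate $\lambda(\cdot-h)-\lambda$ on $[t,\infty)$. Since $\P(\zeta<\infty)$ is at most the total hazard,
\begin{align*}
v(s)-v(t)&\le\kappa\int_t^\infty\big(\lambda(u-h)-\lambda(u)\big)\ud u=\kappa\big(\Lambda(t)-\Lambda(s)-h\lambda(T)\big)\\
&\le\kappa\Big(1-\frac{\lambda(T)}{\lambda(0)}\Big)\big(\Lambda(t)-\Lambda(s)\big).
\end{align*}
Thus $\kappa\le(1-\lambda(T)/\lambda(0))\kappa$, and so $\kappa=0$.

\smallskip
2. It suffices to show that $c(1-v(t))\to\lambda(t)/2$ as $c\to\infty$, and we may take $t=0$. With $f=\lambda e^{-\Lambda}$,
\[1-v(0)=\sup_\tau\E^\Q\int_0^\tau\big(f(u)-c\|\Psi_u\|\big)\ud u .\]
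Since $\E^\Q\|\Psi_u\|=\int_0^uf$, the choice $\tau=1/c$ gives $\liminf c(1-v(0))\ge\lambda(0)/2$.

Fix $\delta>0$, let $f_-$ and $f_+$ be the minimum and maximum of $f$ on $[0,\delta]$, and let $\xi=\min_i\min_{0\le\theta\le u\le\delta}L^i_{\theta,u}$. Then $1/\xi$ has all moments, and $\|\Psi_u\|\ge f_-\xi u$ on $[0,\delta]$. The integral above never exceeds $1$. If $cf_-\xi\delta^2\ge2$, it is nonpositive for $\tau\ge\delta$ and at most $f_+^2/(2cf_-\xi)$ for $\tau\le\delta$. Consequently,
\[c(1-v(0))\le\frac{f_+^2}{2f_-}\E^\Q[1/\xi]+c\,\Q\big(1/\xi>cf_-\delta^2/2\big).\]
The last term vanishes as $c\to\infty$, and the first tends to $\lambda(0)/2$ as $\delta\to0$.
\end{proof}

\subsection{Monotonicity in the intensity}

We now write $V_\lambda$ for the value function with intensity $\lambda$, all other data being fixed. The constant $\kappa$ still refers to $\lambda$.

\begin{theorem}[Monotonicity in the intensity]\label{T:int}\leavevmode
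\begin{enumerate}
\item If $\kappa=0$, then for all intensities $\lambda_1\le\lambda\le\lambda_2$ and all $(t,\pi)$,
\[V_{\lambda_2}(t,\pi)\le V_\lambda(t,\pi)\le V_{\lambda_1}(t,\pi).\]
\item If $\kappa>0$, then there are a continuous, strictly positive intensity $\lambda_1\le\lambda$ and a time $s$ such that $V_\lambda(s,0)>V_{\lambda_1}(s,0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The first inequality follows from \eqref{E:rob}. For the second, we start from $(0,\pi)$ and interpolate. Let $\lambda^t$ equal $\lambda_1$ on $[0,t)$ and $\lambda$ on $[t,\infty)$, and put $H(t)=V_{\lambda^t}(0,\pi)$. Fix $T$, take $s<t\le T$, and put $h=t-s$. The constants $C$ below do not depend on $s$ or $t$.

Let $\Theta$ have intensity $\lambda^t$, and let $\tau$ be the corresponding strategy \eqref{E:opt}. Since $\lambda^t=\lambda$ from time $t$ on, Lemma~\ref{L:restart} gives $\tau\le\tau_t$, with $\tau_t$ computed from $\lambda$. Let $\zeta$ be independent with hazard rate $(\lambda-\lambda_1)\Ind_{[s,t)}$, so that $\Theta\wedge\zeta$ has intensity $\lambda^s$. Let $\ell_0$ and $\ell_1$ be the losses of $\tau$ for the disorder times $\Theta$ and $\Theta\wedge\zeta$. They coincide outside $\{\zeta<\Theta\}$, an event of probability at most $Ch$.

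Condition on $\zeta=z<\Theta$, and put $m=\Q(\tau>t)$. With conditional probability at least $1-Ch$ we have $\Theta>t$. So the conditional mean of $\ell_0$ is at least $1-m+mv(t)-Ch$. Furthermore,
\[\ell_1\le\Ind_{\{\tau\le t\}}+Ch+\Ind_{\{\tau>t\}}\int_t^{\tau_t}c(u)\ud u .\]
Given also $J=i$, the event $\{\tau>t\}$ is independent of $\tau_t$. By Pinsker's inequality, its probability differs from $m$ by at most $C\sqrt h$. Lemma~\ref{L:kappa} gives $a(t)\le v(t)\le1$, so the conditional mean of $\ell_1$ is at most $1-m+mv(t)+C\sqrt h$. It follows that
\[H(s)\le\E\ell_1\le H(t)+Ch^{3/2}.\]
Summing over fine partitions of $[0,T]$ yields $V_\lambda(0,\pi)=H(0)\le H(T)$. By Lemma~\ref{L:app}, $H(T)\to V_{\lambda_1}(0,\pi)$ as $T\to\infty$.

\smallskip
2. Choose $s<t$ with $v(s)>v(t)$. For $\lambda_1=\lambda\Ind_{[t,\infty)}$, the strategy $\tau_t$ shows that $V_{\lambda_1}(s,0)\le v(t)<V_\lambda(s,0)$. Approximate $\lambda_1$ pointwise by continuous, strictly positive intensities lying between $\lambda_1$ and $\lambda$. The strict inequality persists by Lemma~\ref{L:app}.
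\end{proof}

\begin{remark}
Let $c$ and $\sigma$ be constant. By Theorems~\ref{T:kappa} and~\ref{T:int}, the larger of two ordered intensities gives the smaller risk whenever one of them is continuous, positive and nonincreasing. This holds for magnitudes of both signs and, by Lemma~\ref{L:app}, for priors with infinite support. It extends \cite[Theorem 3.2]{EV}, where the magnitude is known and the larger intensity is constant.

In contrast, every continuous positive $\lambda$ that fails to be nonincreasing, such as $\lambda(t)=1+t$, yields for large $c$ a counterexample to the conjecture in \cite[Remark 3.1]{EV}. This is so already for a known magnitude.
\end{remark}

We close by returning to the setting of \eqref{E:old}. Write $V^{\mu,\lambda}$ and $R^{\mu,\lambda}$ for the value and the risk under the magnitude prior $\mu$ and the intensity $\lambda$, with $\P(\Theta=0)$ fixed. The stochastic order $\le_{\rm st}$ is applied to $\mu^0$ and $\mu^1$ separately.

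\begin{corollary}[Robustness without an error term]
Let $d=1$, and let $c$ and $\sigma$ be constant. Let $\underline\mu\le_{\rm st}\mu\le_{\rm st}\overline\mu$ be finitely supported priors on $(0,\infty)$. Let $\underline\lambda\le\lambda'\le\overline\lambda$ be intensities, with $\underline\lambda$ and $\overline\lambda$ continuous, positive and nonincreasing. Then the strategy $\underline\tau$ given by \eqref{E:opt} for $(\underline\mu,\underline\lambda)$ satisfies
\[V^{\overline\mu,\overline\lambda}\le V^{\mu,\lambda'}\le R^{\mu,\lambda'}(\underline\tau)\le V^{\underline\mu,\underline\lambda},\]
and it is minimax over all such $(\mu,\lambda')$. In particular, \eqref{E:old} improves to $V^\mu_{\delta_l}\le V^{\delta_l}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{T:kappa}, $\kappa=0$ for both $\underline\lambda$ and $\overline\lambda$. Corollary~\ref{C:scalar} and Theorem~\ref{T:int} give $V^{\overline\mu,\overline\lambda}\le V^{\mu,\overline\lambda}\le V^{\mu,\lambda'}$. The middle inequality holds by definition.

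Using an independent uniform variable, realise a magnitude with prior $\mu$ as $b_J+Z$, where $b_J$ has prior $\underline\mu$ and $Z\ge0$. Let $\zeta$ be independent with hazard rate $\lambda'-\underline\lambda$. Theorem~\ref{T:rob} then gives the last inequality. Minimaxity follows because $(\underline\mu,\underline\lambda)$ itself belongs to the class. For the final claim, take $\underline\mu=\delta_l$ and $\underline\lambda=\lambda_l$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} Arlotto, A. and Scarsini, M. (2009). Hessian orders and multinormal distributions. \emph{J. Multivariate Anal.} 100: 2324--2330.
\bibitem{B} Beibel, M. (1996). A note on Ritov's Bayes approach to the minimax property of the cusum procedure. \emph{Ann. Statist.} 24: 1804--1812.
\bibitem{EV} Ekstr\"om, E. and Vaicenavicius, J. (2017). Monotonicity and robustness in Wiener disorder detection. arXiv:1710.10821.
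\bibitem{K} Krishnamurthy, V. (2010). Bayesian sequential detection with phase-distributed change time and nonlinear penalty -- a POMDP approach. arXiv:1011.5298.
\bibitem{Kr} Krylov, N. V. (1980). \emph{Controlled Diffusion Processes}. New York: Springer.
\bibitem{Li} Liang, Y. (2026). Delay-penalty comparison for sequential testing and quickest detection in state-dependent diffusion models. arXiv:2606.23962.
\bibitem{Lo} Lorden, G. (1971). Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.} 42: 1897--1908.
\bibitem{R} Ritov, Y. (1990). Decision theoretic optimality of the CUSUM procedure. \emph{Ann. Statist.} 18: 1464--1469.
\bibitem{SS} Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. New York: Springer.
\bibitem{S78} Shiryaev, A. N. (1978). \emph{Optimal Stopping Rules}. New York: Springer.
\bibitem{UVM} Unnikrishnan, J., Veeravalli, V. V. and Meyn, S. (2011). Minimax robust quickest change detection. \emph{IEEE Trans. Inform. Theory} 57: 1604--1614. arXiv:0911.2551.
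\end{thebibliography}

\end{document}
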